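# Dynamic Revenue Sharing with a Privately Known Cost Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An exchange that sells a publisher's impressions promises to keep at most a fraction $\alpha$ of the revenue and to pay at least the declared opportunity cost of what it sells. Balseiro, Lin, Mirrokni, Paes Leme and Zuo showed how best to keep these promises over many auctions when costs are declared honestly, and left incentives as an open problem. We solve this problem, asymptotically, for a seller who privately knows both her costs and their distribution. We assume that costs are i.i.d., that their distribution is one of finitely many with finite support, and that bids are i.i.d. from a known distribution.

We show that the optimal profit of an exactly truthful scheme over $T$ auctions is $TV-O(\sqrt{T\log T})$, where $V$ is the value of an explicit program that does not depend on $T$. The program has one contract for every pair of a claimed distribution and a realized distribution of declared costs. The contracts for unlikely pairs matter, and they can make $V$ discontinuous in the prior. A special case of the model is repeated sales to one buyer under ex-post individual rationality. There, a vanishing probability of a second type, whose values are essentially doubled, brings long-run revenue from the full surplus to within a constant factor of the mean-based revenue of Braverman, Mao, Schneider and Weinberg. That benchmark was introduced for no-regret learners, whereas our buyer is fully rational.

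## 1 Introduction

A publisher who sends an impression to an ad exchange also declares its opportunity cost, that is, what it would earn elsewhere. The exchange auctions the impression and divides the proceeds under two constraints. The *floor constraint* says that the publisher is paid at least the declared cost. The *revenue sharing constraint* says that the exchange keeps at most a fraction $\alpha$ of what the buyers pay.

Balseiro et al. [2017] showed that the exchange earns more by meeting these constraints across auctions than within each one, and found an asymptotically optimal way to do so. They assume that costs are declared honestly, and they pose the design of such schemes for strategic agents as an open question.

The assumption matters. Their refund policy pays the seller the larger of her total declared cost and a $1-\alpha$ fraction of total revenue. When the floor binds, an honest seller is left with a surplus of $o(T)$. Any fixed markup at which sales still occur gives her a surplus linear in $T$.

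If the exchange knew the distribution of costs, it could use the tools developed for dynamic auctions with independent values. But that distribution is determined by the publisher's other contracts, and the exchange sees it only through her declarations. The seller therefore has two layers of private information: the distribution, which persists, and the individual costs. To the exchange, costs are correlated over time, and the theory for independent values does not apply.

There is a natural guess for the long-run optimum:

- ask the seller for her distribution,
- offer one contract per distribution, chosen so that no seller prefers another's contract,
- check that declared costs arrive with the claimed frequencies.

We call the resulting optimization problem the *static relaxation*. The guess is wrong. An honest seller can fail the check through bad luck. The exchange must then still cover her costs, and honesty must still be in her interest. This happens with exponentially small probability, but a seller of another type can produce the same history at will. What is promised after unlikely histories therefore limits what can be earned on likely ones. In this paper we determine this limit exactly.

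### 1.1 Our Results and Techniques

We keep the auction format of Balseiro et al. [2017]: second price auctions with reserves, and i.i.d. bids from a known distribution. We need no regularity assumption on bids. The seller is risk neutral, and her costs are i.i.d. from a distribution that we call her *type*. There are finitely many types, each with finite support. The exchange has a prior over types and can commit to a scheme. Truthfulness is exact, and both constraints hold on every sample path.

**Optimal Profit.** Our main result (Theorem 3.1) is that the optimal profit lies between $TV-O(\sqrt{T\log T})$ and $TV$. The program that defines $V$ chooses a one-period menu for every claimed type $G$ and every distribution $\beta$ of declared costs. Only the menus with $\beta=G$ enter the objective, and the others certify that bad luck can be honored without attracting another type. The upper bound holds even if the constraints are imposed only in aggregate at time $T$. The matching scheme meets the floor on every impression and the revenue share on every prefix.

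**A Truthful Scheme.** The exchange does not know $\beta$ in advance, and a dishonest seller need not be stationary. We use transport duality to bound the unobservable gain of each possible impostor by an observable function of the declared cost. The scheme keeps one account for each type and one for each constraint, and it controls all of them by Blackwell approachability (Theorem 4.2). Reserve prices never depend on past bids, so buyers remain truthful even if they take part in many auctions.

**Comparative Statics.** We give a condition, in terms of the optimal policy for a known type, under which any positive probability of a second type costs the exchange a fixed amount per impression (Proposition 5.1). We then measure this loss in the special case of repeated sales to a single buyer (Theorem 5.2). Suppose that with vanishing probability the buyer's values are essentially scaled by $K>1$. Then long-run revenue per period lies between

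$$\mathrm{MBRev}\qquad\text{and}\qquad \tfrac{K}{K-1}\left(\mathrm{MBRev}+\mathrm{Mye}\cdot\ln K\right).$$

Here $\mathrm{Mye}$ is the monopoly revenue and $\mathrm{MBRev}\ge \mathrm{Mye}$ is the mean-based revenue of Braverman et al. [2018]. This can be an arbitrarily small fraction of the full surplus, which is what the exchange earns when the second type is ruled out.

We do not treat a continuum of types, and the constant in our error term depends on how well separated the types and the costs are.

### 1.2 Related Work

**Revenue Sharing.** Gomes and Mirrokni [2014] and Niazadeh et al. [2014] study revenue sharing with a strategic seller in a single auction. Our constraints, including their prefix form, are those of Balseiro et al. [2017]. Before the final period, our scheme uses the payment rule of their hybrid policy.

**Dynamic Auctions with Ex-Post Participation.** For independent values with known distributions, Ashlagi et al. [2016] and Mirrokni et al. [2016] characterize optimal mechanisms, and Balseiro et al. [2022] approach first best in repeated double auctions. From this literature we take the device of transacting at the reported value and settling a promised utility at the end. For correlated values, Papadimitriou et al. [2016] give a linear program whose size is polynomial in the support of the joint distribution, which here is exponential in $T$. Braverman et al. [2021] study adversarial values under limited liability.

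**Persistent Private Information.** Krähmer and Strausz [2015] and Bergemann et al. [2020] study a privately known distribution under ex-post participation when one item is sold. Boleslavsky and Said [2013] allow many periods, without ex-post constraints. Krasikov and Lamba [2021] impose per-period constraints with two-state Markov costs. We know of no earlier characterization of the long-run optimum under ex-post constraints for an arbitrary finite family of privately known distributions.

**Linking and Approachability.** Checking reported frequencies is the idea of Jackson and Sonnenschein [2007], and Ball and Kattwinkel [2023] analyze it through optimal transport. Using approachability [Blackwell, 1956] to hold down all types at once is classical in repeated games with incomplete information [Hart, 1985]. Chassang and Kapon [2022] use it for approximate implementation under limited liability. We hedge the randomness of bids with a pathwise martingale inequality obtained from a regret bound, as in Rakhlin and Sridharan [2017].

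## 2 Preliminaries

**Setting.** Impressions arrive in periods $t=1,\dots,T$. The highest and second-highest bids $(b_t^{\mathsf f},b_t^{\mathsf s})\in[0,1]^2$ are i.i.d. across periods, with a known distribution, and are independent of the seller's information. A reserve $r\in[0,1]$ may be weak (sell if $b^{\mathsf f}_t\ge r$) or strict (sell if $b^{\mathsf f}_t>r$). Let $y_t\in\{0,1\}$ indicate a sale and let $x_t=y_t\max(r,b_t^{\mathsf s})$ be the revenue.

Let $\mathcal A\subseteq[0,1]^2$ be the set of pairs $(\mathbb E y_t,\mathbb E x_t)$ that randomized reserves can produce. This set is convex. It is compact because both kinds of reserve are allowed. It contains $(0,0)$ and $(1,\mathbb E b^{\mathsf s})$.

Let $\Theta$ be a finite set of distributions on $[0,1]$. Each $G\in\Theta$ has a finite support $\mathcal C_G$, and $\mathcal C$ is the union of these supports. The seller's type is drawn from a prior $\pi$ with full support on $\Theta$, and she learns it at the outset. Given type $G$, her costs $c_t$ are i.i.d. from $G$. She learns $c_t$ in period $t$.

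**Mechanism.** The seller first claims a type $G$. In period $t$ she declares a cost $d_t\in\mathcal C_G$ without seeing the current bids. The exchange then draws a reserve, runs the auction and pays her $p_t$. The reserve may depend on the past and on $d_t$. The payment may also depend on the current bids, and we assume that it is integrable. The seller's utility is $\sum_t(p_t-c_ty_t)$ and the exchange's profit is $\sum_t(x_t-p_t)$.

A scheme is *truthful* if, for every type, claiming that type and always declaring $d_t=c_t$ maximizes expected utility among all adaptive strategies. By the revelation principle, this covers every indirect scheme in which an optimal strategy of the seller satisfies the constraints below with respect to her true costs.

**Constraints.** A scheme is *prefix feasible* if, for every claim and every sequence of declarations, almost surely

$$p_t\ge d_ty_t\quad\text{and}\quad \sum_{\tau\le t}p_\tau\ge(1-\alpha)\sum_{\tau\le t}x_\tau\qquad\text{for all }t. \tag{1}$$

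It is *aggregate feasible* if, in the same sense,

$$\sum_{t\le T}p_t\ge\sum_{t\le T}d_ty_t\quad\text{and}\quad\sum_{t\le T}p_t\ge(1-\alpha)\sum_{t\le T}x_t. \tag{2}$$

Here $\alpha\in(0,1]$. Let $J^P$ and $J^A$ be the suprema of expected profit over truthful schemes that satisfy (1) and (2), respectively. Clearly $J^P\le J^A$.

**Menus.** A *menu* on a finite set of costs is a triple $m=(q,R,w)$ of functions on that set with $(q(d),R(d))\in\mathcal A$ and

$$w(c)\ge w(d)+q(d)(d-c)\qquad\text{for all }c,d. \tag{3}$$

A declared cost $d$ leads to a sale with probability $q(d)$ and to expected revenue $R(d)$. The seller is reimbursed at her declared cost and is credited $w(d)$ in addition. Inequality (3) says that honesty is optimal.

As usual, (3) forces $q$ to be non-increasing, and every non-increasing $q$ admits such a $w$. Only differences of $w$ will matter. Unless stated otherwise we set $w=0$ at the highest cost, so that $0\le w\le1$. The menus then form a compact convex set. We write

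$$s_m(d)\triangleq(1-\alpha)R(d)-d\,q(d)$$

for the expected amount by which the seller's revenue share exceeds her reimbursement.

**Imitation.** Suppose that a seller of type $H$ declares costs with distribution $\beta$. The most she can gain from the difference between declared and true costs is

$$\Gamma_q(\beta,H)\triangleq\max\ \mathbb E\big[q(d)(d-c)\big],$$

where the maximum is over couplings of $d\sim\beta$ and $c\sim H$. If a menu is defined on both supports, (3) gives

$$\Gamma_q(\beta,H)\le\mathbb E_Hw-\mathbb E_\beta w. \tag{4}$$

## 3 The Optimal Long-Run Profit

We now write down the program. Its variables are a number $U(G)$ for each type, and a menu $m^{G,\beta}=(q^{G,\beta},R^{G,\beta},w^{G,\beta})$ on $\mathcal C_G$ for each type $G$ and each distribution $\beta$ on $\mathcal C_G$. Set

$$u(G,\beta)\triangleq U(G)+\mathbb E_\beta\, w^{G,\beta}-\mathbb E_G\, w^{G,\beta}.$$

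The program is

$$V(\pi)\triangleq\max\ \sum_{G\in\Theta}\pi(G)\Big(\mathbb E_{c\sim G}\big[R^{G,G}(c)-c\,q^{G,G}(c)\big]-U(G)\Big) \tag{5a}$$

$$\text{s.t.}\quad u(G,\beta)\ge0\qquad\forall G,\beta, \tag{5b}$$

$$u(G,\beta)\ge\mathbb E_\beta\, s_{m^{G,\beta}}\qquad\forall G,\beta, \tag{5c}$$

$$u(G,\beta)+\Gamma_{q^{G,\beta}}(\beta,H)\le U(H)\qquad\forall G,\beta,\ \forall H\in\Theta. \tag{5d}$$

The number $U(G)$ is the expected utility per impression of type $G$. The number $u(G,\beta)$ is what that type receives if her costs happen to be distributed as $\beta$. Constraints (5b) and (5c) are the floor and the revenue share in that event. Constraint (5d) says that no type gains by claiming $G$ and faking the event. Keeping only $\beta=G$ gives the static relaxation.

We write $\Pi(G)$ for the term in parentheses in (5a), the profit from type $G$. The all-zero solution is feasible. A solution with nonnegative value has $\min_GU(G)\le1$, so (5b) and (5d) at $\beta=G$ give $0\le U\le2$. The feasible solutions with $U$ in this range form a compact set in the product topology, so the maximum is attained.

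**Theorem 3.1.** *For every finite set $\Theta$ of finitely supported cost distributions there is a constant $C$ such that, for every prior, bid distribution, $\alpha$ and $T\ge2$,*

$$T\,V(\pi)-C\sqrt{T\ln T}\ \le\ J^P\ \le\ J^A\ \le\ T\,V(\pi).$$

The seller may use any adaptive strategy, yet the long-run optimum is determined by her stationary deviations alone. The theorem also shows that strengthening (2) to (1) costs nothing per impression in the limit.

**Remark 3.2.** If $\Theta=\{G\}$, the menu that never sells handles every $\beta\ne G$. The program reduces to

$$V_G\triangleq\max_m\ \min\big\{\alpha\,\mathbb E_GR,\ \mathbb E_G[R-cq]\big\}.$$

Under the assumptions of Balseiro et al. [2017] this is the per-period value of their relaxation, because their optimal reserve is monotone in the cost. So any long-run loss from incentives comes from the privacy of the distribution.

## 4 A Truthful Revenue Sharing Scheme

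Fix an optimal solution of (5) and a claimed type $G$. The program gives a suitable menu for each $\beta$, but the exchange must choose its menus before it sees the declarations. We turn this into a game with vector losses.

**Actions and losses.** An *action* $a$ consists of a menu $m=(q,R,w)$ on $\mathcal C_G$ and a function $\psi_H:\mathcal C_H\to[0,1]$ for every $H\in\Theta$. Its *credit* is $z(d)\triangleq U(G)+w(d)-\mathbb E_Gw$. Its losses at the declaration $d$ are

$$
\begin{aligned}
\ell_{\mathsf F}(a,d)&\triangleq-z(d),\\
\ell_{\mathsf S}(a,d)&\triangleq s_m(d)-z(d),\\
\ell_H(a,d)&\triangleq z(d)+\max_{c\in\mathcal C_H}\big\{q(d)(d-c)-\psi_H(c)\big\}+\mathbb E_H\psi_H-U(H),\qquad H\in\Theta.
\end{aligned}
$$

The first two losses are the shortfalls in the floor and the revenue share. The third bounds, in expectation, the excess gain of an impostor of type $H$, and it does not involve her true cost. All losses lie in $[-5,5]$. Let $\ell(a,d)$ be the vector of these $k\triangleq|\Theta|+2$ losses.

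**Lemma 4.1.** *(i) There is an action $a^*$ with menu $m^{G,G}$ and $\mathbb E_{d\sim G}\,\ell(a^*,d)\le0$ in every coordinate. (ii) For every $Q\in\mathbb R^k_{\ge0}$ there is an action $a(Q)$ with $\langle Q,\ell(a(Q),d)\rangle\le0$ for all $d\in\mathcal C_G$.*

**The probe.** Controlling the losses makes a false claim nearly unprofitable. To remove the remaining gain, we occasionally run a *probe*. After the declaration $d$, the probe uses reserve $0$ with probability $1-d$ and otherwise does not sell. Its credit contains a quadratic scoring rule [Brier, 1950]:

$$\hat z_G(d)\triangleq2+\tfrac12(1-d)^2+\tfrac{\gamma^2}{2}\left(G(d)-\tfrac12\|G\|_2^2\right).$$

Here $G(d)$ is the probability of $d$ under $G$, and $\gamma$ is the least distance between two costs in $\mathcal C$. Let $\Delta$ be the least Euclidean distance between two types. Either constant is taken to be $1$ if there is no such pair. The parameters of the scheme are

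$$D=13\sqrt{T\ln T},\qquad L=\sqrt{k\big((D+5)^2+25T\big)},\qquad B=2L+3\sqrt T,\qquad\eta=\frac{4L}{\gamma^2\Delta^2T}.$$

---

**ALGORITHM 1:** Truthful prefix policy

1. Receive the claim $G$. Set $Q\leftarrow0\in\mathbb R^k$, $h_1\leftarrow0$ and $Z\leftarrow B$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;If $\max_jQ_j\le D$, let $a_t=a^*$. Otherwise let $a_t=a(Q)$. Denote its menu by $m_t=(q_t,R_t,w_t)$ and its credit by $z_t$.
4. &emsp;Receive $d_t$. With probability $\eta$ run the probe. Otherwise use a randomized reserve that produces $(q_t(d_t),R_t(d_t))$.
5. &emsp;Pay the least $p_t$ that satisfies (1) at time $t$.
6. &emsp;Let $N_t$ be $(1-\alpha)x_t-d_ty_t$ minus its expectation given $a_t$ and $d_t$.
7. &emsp;Set $Z\leftarrow Z+(1-\eta)z_t(d_t)+\eta\,\hat z_G(d_t)+h_tN_t$.
8. &emsp;Set $Q\leftarrow(Q+\ell(a_t,d_t))^+$. Let $h_{t+1}$ be the projection of $h_t+N_t/(2\sqrt T)$ onto $[0,1]$.
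9. **end for**
10. Adjust $p_T$ so that $\sum_tp_t=\sum_td_ty_t+Z$.

---

**Theorem 4.2.** *If $T\ge2$ and $\eta\le1$, then Algorithm 1 is truthful and prefix feasible. Its expected profit from type $G$ is at least $T\,\Pi(G)-B-5\eta T-2k$.*

With probability at least $1-k/T$, an honest seller sees the action $a^*$ in every period. The other actions are used when her declarations drift. The term $h_tN_t$ pays for the revenue share owed after unusually high bids. It has mean zero under every strategy, so it does not affect incentives.

Bids affect only payments to the seller. When the seller is honest, buyers therefore face second price auctions whose reserves they cannot influence.

Although (5) has infinitely many variables, it can be approximated by a finite program.

**Proposition 4.3.** *Suppose that $|\Theta|$ is fixed and that bids have finite support. For every $\xi\in(0,1)$ there is a linear program whose size is polynomial in $1/\xi$ and in the numbers of costs and bids, and whose value lies between $V(\pi)$ and $V(\pi)+O(\xi/(\gamma^2\Delta^2))$.*

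## 5 Comparative Analysis

We now compare $V(\pi)$ with the value $V_G$ for a known distribution. Given two distinct types $G$ and $H$, let $\pi_\delta$ put probability $\delta\in(0,1)$ on $H$ and the rest on $G$. We call the program for $\Theta=\{G\}$ the *known-type program*.

**Proposition 5.1.** *Let $G$ and $H$ have the same support $c^1<c^2<\dots<c^n$. Suppose that every optimal solution of the known-type program satisfies*

$$U(G)=0\qquad\text{and}\qquad\Gamma_{q^{G,G}}(G,H)>H(c^1)\,(c^2-c^1).$$

*Then $\limsup_{\delta\to0}V(\pi_\delta)<V_G$, although the static relaxation has value at least $V_G$ for every $\delta$.*

The first condition says that the floor binds. By complementary slackness it holds when the optimal multiplier $\mu^*$ of Balseiro et al. [2017] is below $1$. The second holds whenever the gain of $H$ from imitating $G$ exceeds one step of the cost grid.

The reason for the loss is as follows. Type $H$ must be promised a rent, however rare she is. After a run of high declared costs, truthfulness lets the exchange reduce that promise only while it keeps offering to sell. So it must either pay out the rent or keep selling and reimbursing declared costs. Type $G$ profits from either response by claiming $H$ and marking up her costs.

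**The size of the loss.** Suppose now that $b^{\mathsf f}=b^{\mathsf s}=1$ and that all costs lie in $[1-\alpha,1]$. Then $R=q$, and the floor implies the revenue share. Call $v=1-c$ the *margin*, and regard $y_t-p_t$ as a price. The model becomes that of repeated sales, under ex-post individual rationality, to a buyer with values $v_t$. Here $V_G=\mathbb E_Gv$, the full surplus.

Viewing $G$ as a distribution of margins, define

$$\mathrm{Mye}(G)\triangleq\max_pp\,\mathbb P_G(v\ge p),\qquad\mathrm{MBRev}(G)\triangleq\max_q\ \mathbb E_G\Big[v\,q(v)-\max_{\hat v}q(\hat v)(v-\hat v)\Big].$$

Here $\hat v$ ranges over the support of $G$, and $q$ over functions from that support to $[0,1]$. The second quantity is the value of the linear program of Braverman et al. [2018]. They show that it is the optimal revenue per round from a mean-based no-regret buyer who never overbids. Taking $q$ to be a threshold gives $\mathrm{MBRev}\ge\mathrm{Mye}$.

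**Theorem 5.2.** *In this special case, let $\mathbb E_Gv>0$.*

*(i) For every finite $\Theta$ containing $G$ and every prior, $V(\pi)\ge\pi(G)\,\mathrm{MBRev}(G)$.*

*(ii) Let $K>1$ satisfy $Kv\le\alpha$ on the support of $G$. Let $H$ draw $v\sim G$ and return $Kv$ with probability $1-\delta$, and $v$ otherwise. Then*

$$V(\pi_\delta)\le\frac K{K-1}\Big(\mathrm{MBRev}(G)+\mathrm{Mye}(G)\ln K+\delta\Big).$$

For $K=2$ and $\delta\to0$, the two bounds are within a factor $2(1+\ln2)<3.4$. If margins are small enough to allow $K=1+\mathrm{MBRev}/\mathrm{Mye}$, the factor tends to $1$ as $\mathrm{MBRev}/\mathrm{Mye}$ grows. Thus a benchmark designed for learning algorithms also describes a fully rational agent about whose distribution the exchange has a slight doubt.

**Corollary 5.3.** *For every $\alpha$ and every integer $n\ge2$ there is a type $G$ such that, with $H$ as in Theorem 5.2 for $K=2$, all sufficiently small $\delta>0$ satisfy*

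$$V(\pi_\delta)\le O\!\left(\frac{\log n}{n}\right)V_G.$$

## A Proof of Results

### A.1 Proof of Theorem 3.1

*Proof.* When $\eta\le1$, the lower bound follows from Theorem 4.2, since $B$ and $\eta T$ are $O(\sqrt{T\ln T})$. When $\eta>1$, we have $TV(\pi)\le T<\eta T$, and the scheme that never sells suffices.

For the upper bound, fix a truthful, aggregate feasible scheme. We construct a feasible solution of (5) with the same profit per period.

**Step 1 (reduced form).** Fix a claim $G$. Suppose that the seller declares a fixed sequence $\mathbf d\in\mathcal C_G^T$. Taking expectations over the bids and the scheme's coins, let

$$\bar Z(\mathbf d)=\mathbb E\sum_t(p_t-d_ty_t),\qquad(q_t,R_t)(d_{\le t})=(\mathbb Ey_t,\mathbb Ex_t).$$

The pair $(q_t,R_t)$ lies in $\mathcal A$, because the reserve is independent of the current bids. Taking expectations in (2) gives

$$\bar Z(\mathbf d)\ge0,\qquad\bar Z(\mathbf d)\ge\sum_t\big[(1-\alpha)R_t(d_{\le t})-d_t\,q_t(d_{\le t})\big]. \tag{6}$$

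If the seller's declarations depend only on her own costs and coins, her expected utility is

$$\mathbb E\Big[\bar Z(\mathbf d)+\sum_tq_t(d_{\le t})(d_t-c_t)\Big]. \tag{7}$$

**Step 2 (a menu at every history).** Let $M_t(d_{\le t})$ be the expectation of $\bar Z$ when the remaining declarations are i.i.d. from $G$. Put $U(G)=M_0/T$, the truthful utility per period.

Fix $\mathbf h\in\mathcal C_G^{t-1}$ and $c,d\in\mathcal C_G$. Type $G$ can be honest throughout, except that she declares $d$ in period $t$ when her first $t$ costs are $(\mathbf h,c)$. This event has positive probability, so truthfulness and (7) give

$$M_t(\mathbf h,c)\ge M_t(\mathbf h,d)+q_t(\mathbf h,d)(d-c).$$

Hence $q_t(\mathbf h,\cdot)$, $R_t(\mathbf h,\cdot)$ and a shift $w_{\mathbf h}$ of $M_t(\mathbf h,\cdot)$ form a menu $m_{\mathbf h}$. Since $M_{t-1}(\mathbf h)=\mathbb E_{c\sim G}M_t(\mathbf h,c)$, telescoping gives, for every $\mathbf d$,

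$$\bar Z(\mathbf d)=T\,U(G)+\sum_t\big[w_{d_{<t}}(d_t)-\mathbb E_G\,w_{d_{<t}}\big]. \tag{8}$$

**Step 3 (averaging).** Fix a distribution $\beta$ on $\mathcal C_G$, let $\mathbf d$ be i.i.d. from $\beta$, and define

$$m^{G,\beta}=\frac1T\sum_t\mathbb E\,m_{d_{<t}}.$$

This is a menu by convexity. Because $d_t$ is independent of $d_{<t}$, equation (8) gives $\mathbb E\bar Z=T\,u(G,\beta)$. Taking expectations in (6) then gives (5b) and (5c).

Now fix $H$ and a coupling that attains $\Gamma_{q^{G,\beta}}(\beta,H)$. Type $H$ can claim $G$ and draw each $d_t$ from this coupling conditionally on $c_t$. The pairs $(d_t,c_t)$ are then i.i.d., so by (7) her expected utility is

$$T\big(u(G,\beta)+\Gamma_{q^{G,\beta}}(\beta,H)\big).$$

Truthfulness bounds this by $T\,U(H)$, which is (5d).

Finally, an honest seller of type $G$ generates $\beta=G$. The expected profit from her is $\mathbb E\sum_t(x_t-c_ty_t)-T\,U(G)=T\,\Pi(G)$. Hence $J^A\le T\,V(\pi)$. □

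### A.2 Proof of Lemma 4.1

*Proof.* Fix $\beta$ and write $q=q^{G,\beta}$. By linear programming duality, for each $H$ there are functions $\phi$ on $\mathcal C_G$ and $\psi$ on $\mathcal C_H$ such that

$$\phi(d)+\psi(c)\ge q(d)(d-c),\qquad\mathbb E_\beta\phi+\mathbb E_H\psi=\Gamma_q(\beta,H).$$

We may replace $\psi(c)$ by $\max_d\{q(d)(d-c)-\phi(d)\}$, which is $1$-Lipschitz in $c$. After moving a constant from $\psi$ to $\phi$, we may therefore assume that $0\le\psi\le1$. Call this function $\psi_H$.

Let $a_\beta$ consist of $m^{G,\beta}$ and these functions. Its credit satisfies $\mathbb E_\beta z=u(G,\beta)$, and the maximum in $\ell_H$ is at most $\phi(d)$. So (5b)–(5d) give $\mathbb E_{d\sim\beta}\,\ell(a_\beta,d)\le0$. Taking $\beta=G$ proves (i).

For (ii), the function $(a,\beta)\mapsto\langle Q,\mathbb E_{d\sim\beta}\,\ell(a,d)\rangle$ is continuous, convex in $a$ and linear in $\beta$. Both domains are compact and convex. We have just shown that its $\max_\beta\min_a$ is at most $0$. By the minimax theorem, so is its $\min_a\max_\beta$. □

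### A.3 Proof of Theorem 4.2

*Proof.* Fix the claim $G$.

**Step 1 (the accounts stay small).** In a period with $\max_jQ_j\le D$, the updated vector satisfies $\|Q\|_2^2\le k(D+5)^2$. In any other period, Lemma 4.1(ii) gives

$$\|(Q+\ell)^+\|_2^2\le\|Q\|_2^2+2\langle Q,\ell\rangle+\|\ell\|_2^2\le\|Q\|_2^2+25k.$$

Hence $\|Q\|_2\le L$ at all times. Each $Q_j$ is the largest sum of $\ell_j$ over a possibly empty suffix of the past periods. So for every sequence of declarations, every coordinate $j$ and every interval $I$ of periods,

$$\sum_{t\in I}\ell_j(a_t,d_t)\le L. \tag{9}$$

**Step 2 (hedging the bids).** Let $\kappa=1/(2\sqrt T)$, and note that $|N_t|\le2$. Projection does not increase the distance to any $h\in[0,1]$, so

$$(h-h_{t+1})^2\le(h-h_t)^2-2\kappa(h-h_t)N_t+4\kappa^2.$$

Summing over an interval $I$ gives $\sum_{t\in I}(h-h_t)N_t\le\sqrt T+|I|/\sqrt T$. Apply this with $h=1$ up to time $\tau$ and with $h=0$ afterwards. For all $0\le\tau\le T$ we obtain

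$$\sum_{t\le\tau}N_t\le\sum_{t\le T}h_tN_t+3\sqrt T. \tag{10}$$

**Step 3 (feasibility).** Let $S_\tau=\sum_{t\le\tau}((1-\alpha)x_t-d_ty_t)$, with $S_0=0$. By induction, the payments in line 5 sum to $\sum_td_ty_t+\max_{0\le\tau\le T}S_\tau$. It suffices to show that the final value of $Z$ is at least $S_\tau$ for every $\tau$, since line 10 then does not decrease $p_T$.

The expectation subtracted in line 6 is at most $(1-\eta)s_{m_t}(d_t)+\eta$. Apply (9) to $\mathsf S$ up to time $\tau$ and to $\mathsf F$ afterwards. This gives

$$\sum_{t\le\tau}s_{m_t}(d_t)\le\sum_{t\le\tau}z_t(d_t)+L\le\sum_{t\le T}z_t(d_t)+2L.$$

Using $\hat z_G\ge1$ and (10), we conclude that

$$S_\tau\le\sum_{t\le T}\big[(1-\eta)z_t(d_t)+\eta\,\hat z_G(d_t)+h_tN_t\big]+2L+3\sqrt T=Z.$$

**Step 4 (truthfulness).** Let the true type be $H$, and consider any adaptive strategy after the claim $G$. The seller's utility is $Z+\sum_t(d_t-c_t)y_t$. Given the past, $c_t$ and $d_t$, the term $h_tN_t$ has mean zero. So her expected utility is $B+(1-\eta)X+\eta Y$, where

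$$X=\mathbb E\sum_t\big[z_t(d_t)+q_t(d_t)(d_t-c_t)\big],\qquad Y=\mathbb E\sum_t\big[\hat z_G(d_t)+(1-d_t)(d_t-c_t)\big].$$

We first bound $Y$. For all $c,d\in\mathcal C$,

$$\hat z_G(c)-\hat z_G(d)-(1-d)(d-c)=\tfrac12(d-c)^2+\tfrac{\gamma^2}2\big(G(c)-G(d)\big)\ge0.$$

With $\hat U(H)\triangleq\mathbb E_H\hat z_H$, it follows that

$$Y\le T\,\mathbb E_H\hat z_G=T\Big(\hat U(H)-\tfrac{\gamma^2}4\|H-G\|_2^2\Big).$$

To bound $X$, note that $a_t$ is determined before period $t$ and is therefore independent of $c_t$.

Suppose that $H=G$. By (3), the $t$-th term of $X$ is at most $z_t(c_t)$, whose mean is $U(G)$. So $X\le T\,U(G)$. Honest declarations attain the bounds on both $X$ and $Y$. Thus honesty is optimal after a true claim, and it gives type $H$ the utility

$$B+T\big((1-\eta)U(H)+\eta\,\hat U(H)\big). \tag{11}$$

Suppose that $H\ne G$. By the definition of $\ell_H$,

$$z_t(d_t)+q_t(d_t)(d_t-c_t)\le U(H)+\ell_H(a_t,d_t)+\psi_{H,t}(c_t)-\mathbb E_H\psi_{H,t},$$

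where $\psi_{H,t}$ is the function in $a_t$. The last two terms cancel in expectation, so (9) gives $X\le T\,U(H)+L$. The seller's expected utility therefore exceeds (11) by at most $L-\eta T\gamma^2\Delta^2/4=0$.

**Step 5 (profit).** Let the seller be honest and of type $G$. The variables $\ell_j(a^*,c_t)$ are independent across periods, lie in $[-5,5]$ and have nonpositive mean. By Hoeffding's inequality, their sum over a given interval exceeds $D$ with probability at most $\exp(-D^2/(50T))\le T^{-3}$. There are $k$ coordinates and at most $T^2$ intervals. So with probability at least $1-k/T$, no such sum exceeds $D$. In that event $a_t=a^*$ for all $t$, by induction.

Let $(q^*,R^*)=(q^{G,G},R^{G,G})$. For each $t$ we then have

$$\mathbb E[x_t-c_ty_t]\ge(1-\eta)\,\mathbb E_G[R^*-cq^*]-\eta-2k/T.$$

Sum over $t$ and subtract the seller's utility (11). Since $\hat U(G)\le3$ and $\Pi(G)\le1$, the expected profit is at least $T\,\Pi(G)-B-5\eta T-2k$. □

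### A.4 Proof of Proposition 4.3

*Proof.* Let $\Lambda$ be a $\xi$-net, in $\ell_1$ distance, of the probability simplex in $\mathbb R^k$. The variables of the linear program are $U\in[0,2]^\Theta$ and, for each $G$, an action $a^*$ and one action $a_\lambda$ for each $\lambda\in\Lambda$. The constraints are

$$\mathbb E_{d\sim G}\,\ell(a^*,d)\le0,\qquad\langle\lambda,\ell(a_\lambda,d)\rangle\le0\quad\text{for all }d\in\mathcal C_G.$$

The objective is (5a), evaluated at the menus of the actions $a^*$. The set $\mathcal A$ is a polygon, and each loss is a maximum of at most $|\mathcal C|$ linear functions of the variables. So this is a linear program of the stated size. Its value $V_\xi$ is at least $V(\pi)$ by Lemma 4.1.

Conversely, take an optimal solution. For $Q\ne0$, choose $\lambda\in\Lambda$ within $\xi$ of $Q/\|Q\|_1$. Then $\langle Q,\ell(a_\lambda,d)-5\xi\mathbf 1\rangle\le0$ for all $d$. So both inequalities of Lemma 4.1 hold for the shifted losses $\ell-5\xi\mathbf 1$, which lie in an interval of length $10$.

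Run Algorithm 1 with the shifted losses. Step 1 of Section A.3 then gives (9) for the original losses with $L=5\xi T+O(\sqrt{T\ln T})$. Define $B$ and $\eta$ from this $L$. Steps 2–5 apply as before, or the bound is trivial because $\eta>1$. In either case

$$T\,V(\pi)\ge J^P\ge T\,V_\xi-O\big(\xi T/(\gamma^2\Delta^2)\big)-o(T).$$

Divide by $T$ and let $T\to\infty$. □

### A.5 Proof of Proposition 5.1

*Proof.* **Step 1 (the full program).** The feasible set of (5) does not depend on $\delta$. Let $\bar V$ be the maximum of $\Pi(G)$ over feasible solutions with $U\le2$, which is attained by compactness. Then $V(\pi_\delta)\le(1-\delta)\bar V+\delta$. Dropping type $H$ leaves a feasible solution of the known-type program, so $\bar V\le V_G$.

Suppose that $\bar V=V_G$. By the hypothesis and (5d), some feasible solution has $U(G)=0$ and $U(H)>H(c^1)(c^2-c^1)$.

Let $\beta$ be the distribution obtained from $G$ by moving each $c^i$ with $i<n$ to $c^{i+1}$. Write $m^{H,\beta}=(q,R,w)$. Constraint (5d), for a seller of type $G$ who claims $H$, gives

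$$u(H,\beta)+\sum_{i<n}G(c^i)\,q(c^{i+1})\,(c^{i+1}-c^i)\le0.$$

Every term is nonnegative, so $u(H,\beta)=0$ and $q(c^i)=0$ for all $i\ge2$. By (3), $w(c^i)=0$ for $i\ge2$ and $0\le w(c^1)\le c^2-c^1$. Hence

$$U(H)=\mathbb E_Hw-\mathbb E_\beta w\le H(c^1)(c^2-c^1),$$

which is a contradiction. So $\bar V<V_G$.

**Step 2 (the static relaxation).** Give type $G$ an optimal known-type menu $m=(q,R,w)$, with $U(G)=0$. Couple $d\sim G$ and $c\sim H$ by their quantiles. Since $q$ is non-increasing, this coupling attains $\Gamma_q(G,H)$ by the rearrangement inequality. Set

$$U(H)=\mathbb E[q(d)(d-c)]>0,\qquad(q',R')(c)=\mathbb E\big[(q,R)(d)\mid c\big].$$

The function $q'$ is non-increasing, so $(q',R')$ extends to a menu $m'$, which we give to $H$.

We have $\mathbb E_Hs_{m'}=\mathbb E_Gs_m+U(H)\le U(H)$, so (5b) and (5c) hold for $H$. Type $H$ is indifferent to claiming $G$. By (4), no type gains by lying after a true claim.

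It remains to check that $G$ does not gain by claiming $H$. Take any coupling of a declared cost $c\sim H$ with a true cost $c'\sim G$. Draw $d$ given $c$ from the quantile coupling, independently of $c'$. By (4),

$$\mathbb E[q'(c)(c-c')]=\mathbb E[q(d)(c-d)]+\mathbb E[q(d)(d-c')]\le-U(H).$$

So (5d) holds. Both types yield the profit $\mathbb E[R(d)-d\,q(d)]=V_G$. □

### A.6 Proof of Theorem 5.2

*Proof.* We work with true margins $v$ and declared margins $\hat v$. Inequality (3) becomes $w(v)\ge w(\hat v)+q(\hat v)(v-\hat v)$, so $q$ and $w$ are non-decreasing. The profit from a type is $\Pi(G)=\mathbb E_G[v\,q^{G,G}(v)]-U(G)$. Since $s_m\le0$, constraint (5c) follows from (5b).

**Step 1 (two menus).** Let $q$ attain $\mathrm{MBRev}(G)$. For $v\in[0,1]$, let $q_1(v)$ be the largest value of $q$ at a support point of $G$ that is at most $v$, or $0$ if there is none. Define

$$w_1(v)=\int_0^vq_1,\qquad w_0(v)=\max\Big\{0,\ \max_{\hat v\in\operatorname{supp}G}q(\hat v)(v-\hat v)\Big\}.$$

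Let $q_0(v)$ be the slope of an affine function that attains the maximum in $w_0(v)$. Up to the normalization of $w$, the pairs $m_1=(q_1,w_1)$ and $m_0=(q_0,w_0)$ are menus on all margins. They satisfy $0\le w_0\le w_1$ and $w_i(v)\le v\,q_i(v)$.

Moreover, $q_1(\hat v)(v-\hat v)\le w_0(v)$ for all $v$ and $\hat v$. Hence, for every $\beta$ and every type $F'$,

$$\Gamma_{q_1}(\beta,F')\le\mathbb E_{F'}w_0. \tag{12}$$

Let $f=\mathbb E_G[w_1-w_0]\ge0$, and for each $F\in\Theta$ set

$$U(F)=\max\{\mathbb E_Fw_1-f,\ \mathbb E_Fw_0\}.$$

**Step 2 (proof of (i)).** For a claim $F$ and a distribution $\beta$, we choose a menu and check (5b) and (5d) against an arbitrary type $F'$. Let $e=\mathbb E_Fw_1-f-\mathbb E_Fw_0$.

*Case 1 ($e<0$).* Use $m_0$. Then $u(F,\beta)=\mathbb E_\beta w_0\ge0$. By (4), the left side of (5d) is at most $\mathbb E_{F'}w_0\le U(F')$.

*Case 2 ($e\ge0$ and $\mathbb E_\beta w_1\ge f$).* Use $m_1$. Then $u(F,\beta)=\mathbb E_\beta w_1-f\ge0$. By (4), the left side of (5d) is at most $\mathbb E_{F'}w_1-f\le U(F')$.

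*Case 3 ($e\ge0$ and $\mathbb E_\beta w_1<f$).* Choose $\lambda\in[0,1)$ with $\lambda(\mathbb E_\beta w_1-f)+(1-\lambda)e=0$, and use $\lambda m_1+(1-\lambda)m_0$. Then

$$u(F,\beta)=\lambda(\mathbb E_\beta w_1-f)+(1-\lambda)(e+\mathbb E_\beta w_0)=(1-\lambda)\,\mathbb E_\beta w_0\ge0.$$

The quantity $\Gamma_q$ is convex in $q$. By (12) and (4), the left side of (5d) is at most

$$(1-\lambda)\mathbb E_\beta w_0+\lambda\,\mathbb E_{F'}w_0+(1-\lambda)\big(\mathbb E_{F'}w_0-\mathbb E_\beta w_0\big)=\mathbb E_{F'}w_0\le U(F').$$

The pair $\beta=F$ falls in Case 1 or Case 2. Since $w_i(v)\le v\,q_i(v)$ and $f\ge0$, every type yields a nonnegative profit. Type $G$ has $e=0$ and receives $m_1$, so $\Pi(G)=\mathbb E_G[v\,q_1(v)-w_0(v)]\ge\mathrm{MBRev}(G)$. This proves (i).

**Step 3 (a markup that works against every menu).** We turn to (ii). Apply the minimax theorem to the definition of $\mathrm{MBRev}$. It gives a joint distribution of $v\sim G$ and $\hat v\in\operatorname{supp}G$ such that, for every $q$ with values in $[0,1]$,

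$$\mathbb E\big[v\,q(v)-q(\hat v)(v-\hat v)\big]\le\mathrm{MBRev}(G). \tag{13}$$

Let $\beta$ be the distribution of $\hat v$. Its support is contained in that of $H$.

**Step 4 (two deviations).** Fix a feasible solution of (5), and let $W=\mathbb E_G[v\,q^{G,G}(v)]$. Type $H$ can claim $G$ and declare her unscaled margin. Since $(K-1)W\le1$, constraint (5d) gives

$$U(H)\ge U(G)+(1-\delta)(K-1)W\ge U(G)+(K-1)W-\delta.$$

Type $G$ can claim $H$ and declare $\hat v$. Let $(q,w)$ be the menu $m^{H,\beta}$, and let $u=u(H,\beta)\ge0$. Then (5d) and the definition of $u$ give

$$U(G)\ge u+\mathbb E[q(\hat v)(v-\hat v)],\qquad U(H)=u+\mathbb E_Hw-\mathbb E_\beta w\le u+\mathbb E[w(Kv)-w(\hat v)].$$

Combining the three inequalities with $\Pi(G)=W-U(G)$, we obtain

$$(K-1)\Pi(G)\le U(H)-K\,U(G)+\delta\le\mathbb E\big[w(Kv)-w(\hat v)-K\,q(\hat v)(v-\hat v)\big]+\delta. \tag{14}$$

**Step 5 (bounding the right side).** Extend $q$ between consecutive support points of $H$ by the slope of $w$ between those points. By (3), the extension is non-decreasing with values in $[0,1]$. Differences of $w$ are integrals of $q$, so

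$$w(Kv)-w(v)=(K-1)\,v\,q(v)+I(v),\qquad I(v)\triangleq\int_v^{Kv}\big(q(z)-q(v)\big)\,dz.$$

Also, $w(v)-w(\hat v)\le q(v)(v-\hat v)\le v\,q(v)$. Substituting into (14) and using (13) gives

$$(K-1)\Pi(G)\le K\,\mathrm{MBRev}(G)+\mathbb E\,I(v)+\delta.$$

For $z\ge v$, write $q(z)-q(v)=\int_0^1\mathbf 1\{q(v)<y\le q(z)\}\,dy$. Fix a level $y$ that $q$ reaches, and let $p=\inf\{z:q(z)\ge y\}$. The indicator vanishes unless $v\le p\le z$. So the contribution of level $y$ to $I(v)$ is at most

$$\mathbf 1\{v\le p\}\,(Kv-p)^+\le K\int_{p/K}^p\mathbf 1\{v>z\}\,dz.$$

Since $\mathbb P(v>z)\le\mathrm{Mye}(G)/z$, we get $\mathbb E\,I(v)\le K\,\mathrm{Mye}(G)\ln K$. Therefore

$$\Pi(G)\le\frac K{K-1}\big(\mathrm{MBRev}(G)+\mathrm{Mye}(G)\ln K\big)+\frac\delta{K-1}.$$

Type $H$ adds at most $\delta$ to the objective, and (ii) follows. □

### A.7 Proof of Corollary 5.3

*Proof.* We use a discrete equal revenue distribution. Let $v_0=\alpha\,2^{-n-1}$. Let $G$ be supported on the margins $2^iv_0$ for $0\le i\le n$, with $\mathbb P(v\ge2^iv_0)=2^{-i}$. Then $\mathrm{Mye}(G)=v_0$ and $V_G=\mathbb Ev=(n/2+1)v_0$.

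Let $j=\lceil\log_2n\rceil$. We bound $\mathrm{MBRev}(G)$ by choosing $\hat v=\max(2^{-j}v,v_0)$ in its definition. Step 1 of Section A.6 shows that $q$ may be taken non-decreasing, and the resulting bound is linear in $q$. So it suffices to consider thresholds $q=\mathbf 1\{v\ge p\}$. For these,

$$\mathbb E\big[v\,q(v)-q(\hat v)(v-\hat v)\big]=\mathbb E\big[\hat v\,\mathbf 1\{\hat v\ge p\}\big]+\mathbb E\big[v\,\mathbf 1\{\hat v<p\le v\}\big].$$

The first term is at most $2^{-j}\mathbb Ev+v_0\le2v_0$. The second involves at most $j$ support points, each of which contributes at most $v_0$. Hence $\mathrm{MBRev}(G)\le(j+2)v_0$.

For $\delta\le v_0$, Theorem 5.2(ii) with $K=2$ gives $V(\pi_\delta)\le2(j+4)v_0$, which is $O(\log n/n)\,V_G$. □
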